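\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mat}{mat}
\DeclareMathOperator{\diag}{diag}

\title{A Sharp Threshold for the Leading Eigenvector\\ in Spectral Alignment of Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph alignment asks for a node correspondence under which two graphs agree on as many edges as possible. The EigenAlign method of Feizi et al.\ ranks $kn$ candidate mappings between two $n$-node graphs by the leading eigenvector of an alignment matrix. Its guarantee for Erd\H{o}s--R\'enyi graphs concerns the expected matrix, which the method never sees. We analyze the observed matrix. For centered scores and dense graphs with edge correlation $\rho\ge n^{-1/4+\epsilon}$, we find an explicit sharp threshold in $\rho$ and $k$. Above it, the rescaled eigenvector is uniformly close to $1$ on true mappings and to $0$ on false ones, so the alignment is recovered exactly. Below it, the eigenvector is asymptotically orthogonal to the true alignment. For $k=o(n)$ the threshold is $n\rho^2\sim k$. For $k\sim\delta n$, a constant level of noise lies above the threshold if and only if $\delta<3-8/\pi\approx0.4535$. We also remove the expectation from the original theorem, with its scores unchanged, for $k$ up to order $\sqrt{n/\log n}$.
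\end{abstract}

\section{Introduction}
In graph alignment we are given two graphs, and we look for a bijection between their nodes that carries edges to edges as often as possible. The problem appears in the comparison of protein networks \cite{isorank}, in image matching \cite{lh}, and in de-anonymization \cite{ns}. Side information often rules out many node pairs in advance. This gives the \emph{restricted} problem, in which only a set $\cR$ of candidate mappings may be used.

EigenAlign, due to Feizi, Quon, Recamonde-Mendoza, M\'edard, Kellis and Jadbabaie \cite{feizi}, builds a matrix indexed by $\cR$ that scores each pair of candidates as a match, a mismatch or a neutral. It then uses the leading eigenvector as weights in a bipartite matching. The main guarantee \cite[Theorem 2]{feizi} treats an Erd\H{o}s--R\'enyi graph and a noisy copy of it, where $\cR$ consists of the $n$ true mappings and $(k-1)n$ random false ones. It says that the leading eigenvector of the \emph{expected} matrix is larger at every true mapping than at every false one.

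That statement does not imply that the algorithm succeeds, and it shows no threshold in $k$. In this paper we prove two results about the observed matrix.

{\bf 1. A sharp threshold (Theorem \ref{thm:main}).} We center the scores, which leaves the underlying assignment problem unchanged, and give an explicit number $\Gamma_*$ depending on the correlation and on the density of $\cR$. If $\Gamma_*>1$, the observed eigenvector separates all true mappings from all false ones. If $\Gamma_*<1$, its overlap with the true alignment vanishes. The correlation may be polynomially small, and $k$ may be as large as $n$. In particular, one eigenvector gives exact recovery at a small constant noise level even when $45\%$ of all false pairs remain candidates.

{\bf 2. The original scores (Proposition \ref{prop:pos}).} For any fixed positive scores, the conclusion of \cite[Theorem 2]{feizi} holds for the observed matrix when $k\le c\sqrt{n/\log n}$.

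The main difficulty is that the matrix has up to $n^4$ entries, generated by $O(n^2)$ random bits. When $k$ is proportional to $n$, it does not behave like a rank-one signal plus Wigner noise, and the threshold differs from the one such a model predicts.

Section \ref{sec:prior} reviews earlier work. Section \ref{sec:alg} defines the model and states the results. Section \ref{sec:conc} concludes, and Section \ref{sec:proofs} contains the proofs.

\section{Review of Prior Work}\label{sec:prior}
We divide the related work into four groups. We know of no earlier high-probability analysis of the restricted EigenAlign eigenvector.

{\bf 1. Spectral and convex methods:} Matching by the leading eigenvector of a matrix of candidate pairs goes back at least to \cite{lh}. The rigorous results since \cite{feizi} concern the unrestricted problem and need vanishing noise. For Gaussian matrices with noise level $\sigma$, aligning leading eigenvectors has its threshold at $\sigma=n^{-7/6+o(1)}$ \cite{glm}. GRAMPA uses all eigenvectors and is guaranteed to tolerate inverse polylogarithmic noise \cite{grampa}. The solution of the Birkhoff relaxation stays close to the truth up to $\sigma=n^{-1/2+o(1)}$ \cite{mvvw}. Theorem \ref{thm:main} shows that removing a suitable constant fraction of false pairs at random makes a single eigenvector robust to constant noise.

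{\bf 2. Other efficient methods:} Without side information, tree-based methods succeed when $\rho^2$ exceeds Otter's constant \cite{mwxy,cwy}. For graphs of polynomial degree, the algorithm of \cite{dl} succeeds at every constant correlation, in time $n^{C(\rho)}$. There is evidence of hardness when $\rho\to0$ \cite{ddl}. Thus at constant $\rho$, polynomial-time recovery itself is known, and our contribution is the behavior of the eigenvector. Our results for $\rho\to0$ lie outside the range of these methods, but they use the candidate set.

{\bf 3. Alignment with side information:} Candidate sets are studied information-theoretically in \cite{amb}. Partially correct initial matchings are studied in \cite{yxl,abt}. For dense graphs, \cite{yxl} needs order $\sqrt{n\log n}$ correct seeds. Guessing one candidate per node gives about $n/k$ correct seeds, so this corresponds to $k=O(\sqrt{n/\log n})$, whereas we reach $k=\Theta(n)$. Node attributes give a different model of side information \cite{www,hty}.

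{\bf 4. Random matrix methods:} Our transition is of the type found in \cite{bbp,bgn}. The number $\zeta(x_*)$ below is the spectral edge predicted by free compression \cite{nica}. Limiting spectra of random principal submatrices are studied in \cite{kun}, and resolvents of Kronecker sums of Wigner matrices in \cite{fm}. Our proof borrows three ideas: following a resolvent along a random characteristic \cite{vsw}, viewing random Gaussian elimination as a matrix martingale \cite{ks}, and matrix Efron--Stein inequalities \cite{pmt}.

\section{Centered EigenAlign Algorithm}\label{sec:alg}
\subsection{Problem Formulation and Notation}
Let $G_1,G_2$ be adjacency matrices of simple graphs on $\{1,\dots,n\}$. We label nodes so that the true alignment is the identity. The pairs $(G_1(i,j),G_2(i,j))$, $i<j$, are i.i.d.\ pairs of Bernoulli variables with means $p_1,p_2$ and correlation $\rho>0$. This includes both noise models of \cite{feizi}. With density $p<1/2$ and flip probability $p_e<1/2$, their covariances are $p(1-p)(1-2p_e)$ and $p(1-p-p_e)$.

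Let $T=\{(i,i)\}$ be the set of true mappings and $F=\{(i,j):i\ne j\}$ the set of false ones. The candidate set is $\cR=T\cup S$, where $S$ is a uniformly random subset of $F$ of size $(k-1)n$, independent of the graphs. Put
\[
\delta=\frac{k-1}{n-1},\qquad u=\frac{\one_T}{\sqrt n},
\]
where $\one_T$ is the indicator vector of $T$. We write $M[I,J]$ for a submatrix of $M$, and $M[I]=M[I,I]$.

\begin{definition}
For $\alpha=1,2$, let $H_\alpha$ have zero diagonal and off-diagonal entries
\[
H_\alpha(i,j)=\frac{G_\alpha(i,j)-p_\alpha}{\sqrt{np_\alpha(1-p_\alpha)}}.
\]
Let $L=H_1\otimes H_2$. The \emph{centered alignment matrix} is $A=L[\cR]$.
\end{definition}

On bijections, the quadratic form of $A$ is an increasing affine function of the number of matches, so it defines the same assignment problem as in \cite{feizi}. If $p_1=p_2=p$, the scores of matches, neutrals and mismatches are proportional to $(1-p)^2$, $p^2$ and $-p(1-p)$. This is the choice $\gamma=p$ of the regularization parameter in \cite{feizi}, without the additive shift that makes all scores positive.

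\begin{alg}[Centered EigenAlign]\label{alg:ea}
Given $G_1$, $G_2$ and $\cR$, proceed as follows.

{\bf Step 1.} Compute a unit eigenvector $v$ for the largest eigenvalue $\lambda$ of $A$. Choose its sign so that an entry of largest modulus is positive.

{\bf Step 2.} Output a matching within $\cR$ of maximum total weight under $v$.
\end{alg}

\subsection{A Sharp Threshold Over Erd\H{o}s--R\'enyi Graphs}
Let $c_{\ell,j}$ count the paths with $\ell$ steps $\pm1$ that go from $0$ to $j$ and stay nonnegative. For $0\le x\le1/4$, define
\[
g_\rho(x)=\sum_{\ell,j\ge0}c_{\ell,j}^2\,\rho^jx^\ell,\qquad g=g_0.
\]
In terms of Catalan numbers, $g(x)=\sum_j\mathrm{Cat}_j^2x^{2j}$ and $g_1(x)=\sum_\ell\mathrm{Cat}_\ell x^\ell\le g_1(1/4)=2$. Set
\begin{equation}\label{eq:defs}
\zeta(x)=\frac1x\Big(1-\frac{1-\delta}{g(x)}\Big),\qquad
\Gamma(x)=\frac{1-\delta}{\delta}\Big(\frac{g_\rho(x)}{g(x)}-1\Big).
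\end{equation}
The function $\zeta$ has a unique minimizer $x_*$ on $(0,1/4]$ (Section \ref{sec:cor}). We put $\Gamma_*=\Gamma(x_*)$, which depends only on $\rho$ and $\delta$.

\begin{theorem}\label{thm:main}
Fix $0<\epsilon<1/4$. Let $p_1,p_2,\rho,k$ depend on $n$, with
\[
p_1,p_2\in[\epsilon,1-\epsilon],\qquad \rho\ge n^{-1/4+\epsilon},\qquad 1+\epsilon\le k\le n.
\]
\begin{enumerate}
\item[(i)] Suppose $\Gamma_*\ge1+\epsilon$. For every $D>0$ and all large $n$, with probability at least $1-n^{-D}$, the eigenvalue $\lambda$ is simple, $\langle v,u\rangle\ge c(\epsilon)>0$, and
\[
\|v/\bar v-\one_T\|_\infty\le n^{-\epsilon},
\]
where $\bar v$ is the average of $v$ over $T$. In particular $\min_Tv>\max_Sv$, and Algorithm \ref{alg:ea} outputs the true alignment.
\item[(ii)] Suppose $\Gamma_*\le1-\epsilon$. Then $\langle v,u\rangle\to0$ and $(\lambda-\zeta(x_*))/\sqrt\delta\to0$ in probability.
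\end{enumerate}
\end{theorem}
\begin{proof}
See Sections \ref{sec:conc-tools}--\ref{sec:main}.
\end{proof}

The threshold takes a simple form at both ends of the range of $k$.

\begin{corollary}\label{cor:ends}
(a) If $k=o(n)$, then $\Gamma_*=(1+o(1))\rho\sqrt{n/(k-1)}$. In particular, under both noise models of \cite{feizi} with fixed $0<p<1/2$ and $0\le p_e<1/2$, Algorithm \ref{alg:ea} is exact with high probability whenever $1+\epsilon\le k=o(n)$.

(b) For fixed $\delta\in(0,1]$, there is a constant $\rho<1$ with $\Gamma_*>1$ if and only if $\delta<3-8/\pi$. If $\delta>3-8/\pi$, then $\Gamma_*<1$ even for isomorphic graphs.
\end{corollary}
\begin{proof}
See Section \ref{sec:cor}.
\end{proof}

\begin{remark}
Part (ii) concerns the eigenvector. It does not assert that Step 2 fails. For example, with isomorphic graphs and $k=n$, the identity is a maximum weight matching for a leading eigenvector of the form $w\otimes w$. We also do not claim that $\Gamma_*=1$ is a barrier for other algorithms.
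\end{remark}

\subsection{Positive Scores}
For scores $s_1>s_2>s_3>0$, the matrix of \cite{feizi} is indexed by $\cR$ and has entries
\[
A^+[(i,j),(r,s)]=(s_1+s_2-2s_3)G_1(i,r)G_2(j,s)+(s_3-s_2)\big(G_1(i,r)+G_2(j,s)\big)+s_2 .
\]

\begin{proposition}\label{prop:pos}
Fix $p_1,p_2\in(0,1)$, $\rho>0$ and the scores. There is $c>0$ such that, if $1<k\le c\sqrt{n/\log n}$, then with probability $1-o(1)$ the Perron vector $v^+$ of $A^+$ satisfies $\min_Tv^+>\max_Sv^+$.
\end{proposition}
\begin{proof}
See Section \ref{sec:pos}.
\end{proof}

\section{Conclusion}\label{sec:conc}
We replaced the mean-field guarantee for EigenAlign by a guarantee for the observed matrix. With centered scores, the leading eigenvector passes at an explicit threshold from vanishing overlap to identifying every true mapping. Our proof does not cover sparse graphs, correlations below $n^{-1/4}$, or the critical window.

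\section{Proofs}\label{sec:proofs}
An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $X\prec Y$ if $|X|\le n^cY$ w.o.p.\ for every $c>0$. All estimates are uniform in their indices, and $o(1)$ terms have deterministic bounds. We write $\|\cdot\|$ for the Euclidean or operator norm, $\tr=n^{-1}\Tr$, and $P_I$ for the coordinate projection onto $I$. Submatrices and their inverses are padded with zeros. A vector $y$ indexed by node pairs corresponds to an $n\times n$ matrix $\mat(y)$, and $\mat(Ly)=H_1\mat(y)H_2$.

In Sections \ref{sec:flow} and \ref{sec:res} we let $S$ contain each element of $F$ independently with probability $\delta$. Then $|S|$ equals its mode $(k-1)n$ with probability at least $n^{-2}$. So every statement that holds w.o.p.\ transfers to the model of Section \ref{sec:alg}.

We first estimate powers of $L$. We then delete false mappings one at a time, in a way that makes the resolvent a martingale. Finally we use concentration to control each entry of the eigenvector.

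\subsection{The Threshold Functions and Proof of Corollary \ref{cor:ends}}\label{sec:cor}
The series $g$ counts pairs of Dyck paths of equal length. Splitting at simultaneous returns to $0$ gives $g=1/(1-B)$, where $B=x^2+3x^4+\cdots$ has nonnegative coefficients. Hence $\zeta=(\delta+(1-\delta)B)/x$ is strictly convex and blows up at $0$, so $x_*$ is well defined. Moreover
\begin{equation}\label{eq:chi}
\zeta'(x)=\frac{(1-\delta)\chi(x)-\delta}{x^2},\qquad
\chi:=\frac{(xg)'}{g^2}-1=xB'-B .
\end{equation}

Let $a_j=\binom{2j}{j}4^{-j}$. Gauss's formula for ${}_2F_1(\frac12,\frac12;2;1)$ and ${}_2F_1(-\frac12,-\frac12;1;1)$ gives
\[
\sum_j\frac{a_j^2}{j+1}=\frac4\pi,\qquad 1+\frac14\sum_j\frac{a_j^2}{(j+1)^2}=\frac4\pi .
\]
Therefore $g(1/4)=16/\pi-4$ and $(xg)'(1/4)=4-8/\pi$. The function $\chi(x)/x^2$ is thus bounded and nondecreasing, and it tends to $1$ at $0$. It follows that $x_*\asymp\sqrt\delta$, and that $x_*\sim\sqrt\delta$ as $\delta\to0$. Since $\zeta'(x_*)\le0$, we also have
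\begin{equation}\label{eq:margin}
(1-\delta)\chi(x)\le(1-\eta)^2\delta\qquad\text{for }x\le(1-\eta)x_* .
\end{equation}

Next, $\phi=(g_\rho-g)/(\rho xg)$ is continuous on $[0,1]\times[0,1/4]$, lies in $[1/2,4]$, and equals $1$ at $x=0$. We have
\begin{equation}\label{eq:phi}
\Gamma(x)=(1-\delta)\frac{\rho x}{\delta}\,\phi(\rho,x).
\end{equation}
So, uniformly in $\rho$ and $\delta$, a small relative change in $x$ causes a small relative change in $\Gamma(x)$. Part (a) of the corollary follows from \eqref{eq:phi} and Theorem \ref{thm:main}.

For part (b), $\Gamma_*$ is continuous and nondecreasing in $\rho$, so it suffices to consider $\rho=1$. Then $\Gamma_*-1$ has the sign of $(1-\delta)g_1(x_*)-g(x_*)$. If $x_*=1/4$, this is the sign of $3-8/\pi-\delta$.

If $x_*<1/4$, then $1-\delta=g^2/(xg)'$ at $x_*$. Hence $\delta\le1-(4-8/\pi)^{-1}<3-8/\pi$, and we must check that $gg_1>(xg)'$. On $(0,1/4]$,
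\[
(xg)'\le1+16(3-8/\pi)x^2\le1+8x^2<1+x+3x^2+6x^3\le gg_1,
\]
where the strict inequality is $x(1-2x)(1-3x)>0$. \qed

\subsection{Concentration for Powers of the Graphs}\label{sec:conc-tools}
We use the following form of the matrix Efron--Stein inequality (compare \cite{pmt}).

\begin{lemma}\label{lem:es}
Let $X$ be a bounded symmetric matrix that depends on finitely many independent variables. Let $X_j$ be bounded symmetric matrices such that $X_j$ does not depend on the $j$-th variable. For $p\ge2$,
\[
\EE\Tr|X-\EE X|^p\le C_p\,\EE\Tr\Big(\sum_j(X-X_j)^2\Big)^{p/2}.
\]
\end{lemma}
\begin{proof}
Let $\|X\|_p=(\EE\Tr|X|^p)^{1/p}$, and let $\EE_j$ condition on the first $j$ variables. The martingale differences of $X$ are $d_j=(\EE_j-\EE_{j-1})(X-X_j)$. The noncommutative Burkholder--Gundy and Stein inequalities \cite{px} state, for symmetric matrices and any filtration, that
\[
\Big\|\sum d_j\Big\|_p\le C_p\Big\|\Big(\sum d_j^2\Big)^{1/2}\Big\|_p,\qquad
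\Big\|\Big(\sum(\EE_jY_j)^2\Big)^{1/2}\Big\|_p\le C_p\Big\|\Big(\sum Y_j^2\Big)^{1/2}\Big\|_p .
\]
Apply the first, and then the second with $Y_j=X-X_j$ to both $(\EE_j)$ and $(\EE_{j-1})$.
\end{proof}

We call $\|\sum_j(X-X_j)^2\|$ the \emph{variance proxy}. Suppose dimensions and norms are polynomially bounded, and the proxy is $\prec\sigma^2$ for a deterministic $\sigma\ge n^{-C}$. Then Markov's inequality with large $p$ gives $\|X-\EE X\|\prec\sigma$. The same holds when only some of the variables are averaged. We treat a nonsymmetric $X$ through $\big(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\big)$.

Let $\ell_0=\lceil\log^2n\rceil$ and $\gamma_\ell=\EE\tr H_1^\ell\cdot\EE\tr H_2^\ell$. Let $\Pi=P_T-uu^T$.

\begin{lemma}\label{lem:words}
Fix $\Lambda>2$, and let $\ell\le2\ell_0$. For any product $W$ of $\ell$ factors from $\{H_1,H_2\}$,
\[
|W_{ij}-1_{i=j}\EE\tr W|\prec\Lambda^\ell n^{-1/2}.
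\]
Moreover $\|\Pi(L^\ell-\gamma_\ell I)P_T\|\prec\Lambda^{2\ell}n^{-1/2}$.
\end{lemma}
\begin{proof}
For a node pair $f=\{i,j\}$, a superscript $f$ means that the entries $(i,j)$ and $(j,i)$ of both $H_1$ and $H_2$ are set to zero. The entries of $\Delta_\alpha=H_\alpha-H_\alpha^f$ are $O(n^{-1/2})$. By \cite{fk,akv}, all $H_\alpha$ and $H_\alpha^f$ have norm at most $\Lambda$, outside an event of probability $e^{-cn}$. All quantities below are at most $n^{C\ell_0}$, so that event is negligible in Lemma \ref{lem:es}.

Telescoping twice writes an entry of $W-W^f$ as a sum of at most $\ell$ terms $\xi^T\Delta_\alpha\xi'$ and at most $\ell^2$ terms $\xi^T\Delta_\alpha Q\Delta_{\alpha'}\xi'$. In each term, the norms of the factors other than the $\Delta$'s have product at most $\Lambda^\ell$. The vector $\xi$ does not depend on $f$, and in terms of the first kind neither does $\xi'$. Since $\sum_f\xi_i^2\xi_j'^2\le\|\xi\|^2\|\xi'\|^2$ and $\sum_f(\xi_i^2+\xi_j^2)\le n\|\xi\|^2$, the squares of each term sum over $f$ to $O(\Lambda^{2\ell}/n)$. Lemma \ref{lem:es} gives concentration about the mean. By symmetry, the diagonal means equal $\EE\tr W$. The off-diagonal means are all equal, hence $O(\Lambda^\ell n^{-1/2})$. This proves the first claim.

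For the second claim, write
\begin{equation}\label{eq:dL}
L-L^f=\Delta_1\otimes H_2+H_1\otimes\Delta_2-\Delta_1\otimes\Delta_2 .
\end{equation}
Each term is supported on $J_f\times J_f$, where $J_f$ is the set of mappings with a coordinate in $f$. For any vector $y$,
\begin{equation}\label{eq:J}
\sum_f\|P_{J_f}y\|^2\le2n\|y\|^2 .
\end{equation}
Let $\xi$ be a unit vector supported on $T$. Then
\[
(L^\ell-(L^f)^\ell)\xi=\sum_{q<\ell}(L^f)^q(L-L^f)L^{\ell-1-q}\xi .
\]
In each summand, replace $(L^f)^q$ by $L^q$ and drop $\Delta_1\otimes\Delta_2$. The error has norm at most $C\ell\Lambda^{2q}n^{-1}\|P_{J_f}L^{\ell-1-q}\xi\|$. By \eqref{eq:J}, its squares sum to $O(\ell^2\Lambda^{2\ell}/n)$.

Up to transposition, the remaining terms have matrix form $Q\Delta_\alpha Q'$, where $Q,Q'$ do not depend on $f$ and $\|Q\|\|Q'\|_F\le\Lambda^{2\ell}$. Projecting onto $T$ keeps only the diagonal, and
\[
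\sum_f\sum_t(Q\Delta_\alpha Q')_{tt}^2\le\frac Cn\sum_{t,i,j}Q_{ti}^2Q_{jt}'^2\le\frac Cn\Lambda^{2\ell}.
\]
These bounds hold for all $\xi$ at once, so they bound the variance proxy of $L^\ell[T]$. Thus $\|L^\ell[T]-\EE L^\ell[T]\|\prec\Lambda^{2\ell}n^{-1/2}$. By symmetry $\EE L^\ell[T]=cI+c'\one_T\one_T^T$, and the first claim gives $c-\gamma_\ell\prec\Lambda^{2\ell}n^{-1/2}$. As $\Pi\one_T=0$, the second claim follows.
\end{proof}

We also need the means for fixed $\ell$. In Wigner's moment computation \cite[Section 2.1]{agz}, only closed walks that cover a tree exactly twice contribute in the limit. They correspond to noncrossing pairings of the factors, and a pair that joins $H_1$ to $H_2$ has weight $\rho$. For $H_1^\ell H_2^\ell$ there are $c_{\ell,j}^2$ pairings with $j$ such pairs. Hence, uniformly in our parameters,
\begin{equation}\label{eq:moments}
\gamma_\ell=c_{\ell,0}^2+o(1),\qquad
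\EE\tr H_1^\ell H_2^\ell=\sum_jc_{\ell,j}^2\rho^j+o(1).
\end{equation}
We have exactly $\gamma_0=1$, $\gamma_1=0$ and $\EE\tr H_1H_2=\rho(1-1/n)$.

\subsection{Deleting False Mappings}\label{sec:flow}
The next lemma uses only the randomness of $S$.

\begin{lemma}\label{lem:flow}
Let $M$ be a deterministic positive definite matrix indexed by $T\cup F$, let $K_0=M^{-1}$, and let $m_0>0$. Assume that $\|M\|$, $\|K_0\|$, $m_0$ and $1/m_0$ are at most $n^C$. Put
\[
m=m_0/\delta,\qquad\beta=(1-\delta)/m_0,\qquad Z^0=K_0[F]/m_0-I,
\]
\[
\vartheta=\delta^{-1}\max_{a,b}|Z^0_{ab}|,\qquad
h_0=\delta^{-1}\max_a\sum_{b\ne a}(Z^0_{ab})^2 .
\]
Suppose $\|Z^0\|\le C$, $\vartheta\le n^{-1/4}$, $h_0\le C$ and $(1-\delta)h_0\le1-\eta$, for constants $C,\eta>0$.

Then $S$ can be coupled with a polynomially bounded matrix $\tilde K$ and a diagonal matrix $E$ supported on $S$, such that $\EE\tilde K=K_0$ and, w.o.p., $M[\cR]-\beta P_S+E$ is positive definite with inverse $\tilde K$. Moreover
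\[
\|E\|\prec\vartheta/m,\qquad\|\tilde K[S]\|\prec m,\qquad
\max_{a,b\in S}|\tilde K_{ab}-m1_{a=b}|\prec m\vartheta,
\]
and for each deterministic vector $w$,
\begin{equation}\label{eq:vec}
\|P_S\tilde Kw\|_\infty\prec\delta^{-1}\|P_FK_0w\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
{\bf Step 1: The process.} Give the elements of $F$ independent exponential lifetimes of mean one. Let $S_t$ be the set of survivors at time $t$. We take $S=S_{t_1}$, where $t_1=\log(1/\delta)$. Define
\[
K_t=\Big(M[T\cup S_t]-\sum_{s\in S_t}\beta_s(t)e_se_s^T\Big)^{-1},\qquad
\dot\beta_s=\frac1{(K_t)_{ss}},\qquad\beta_s(0)=0 .
\]
When $s$ dies, $K_t$ jumps by $-K_te_se_s^TK_t/(K_t)_{ss}$. Between deaths its derivative is $\sum_{s\in S_t}K_te_se_s^TK_t/(K_t)_{ss}$. So $K_t$ has zero drift, where \emph{drift} means the derivative plus the sum of the possible jumps.

Put $r=\delta e^t\le1$, so that $\dot r=r$. Let
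\[
Z=\frac{K_t[S_t]}{mr}-I,\qquad d_s=1+Z_{ss},\qquad\kappa_a=\sum_{b\ne a}Z_{ab}^2 .
\]
Indices now range over $S_t$. Let $\tau$ be the minimum of $t_1$ and the first time that one of the following fails:
\begin{equation}\label{eq:stop}
\max_{a,b}|Z_{ab}|<n^{-1/5}r,\qquad\|Z\|<n^{1/10},\qquad
\max_a\kappa_a<\frac{4(h_0+1)}{\eta}\,r .
\end{equation}
Block inversion gives
\begin{equation}\label{eq:schur}
K_t=M[T]^{-1}+UK_t[S_t]U^T,\qquad U=P_{S_t}-M[T]^{-1}M[T,S_t],
\end{equation}
and $\|M[T]^{-1}\|\le\|K_0\|$. Jumps only decrease $K_t$ in the semidefinite order. So, up to and including time $\tau$, $K_t$ is well defined, polynomially bounded, and positive definite on $T\cup S_t$. We set $\tilde K=K_\tau$. Optional stopping gives $\EE\tilde K=K_0$.

We will use the following fact. If $\Phi\ge0$ has drift at most $Cr\Phi$ before $\tau$, then $e^{-Cr}\Phi$, stopped at $\tau$, is a supermartingale. Hence
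\begin{equation}\label{eq:super}
\sup_{t\le\tau}\Phi_t\le e^Cn^D\Phi_0\quad\text{with probability at least }1-n^{-D}.
\end{equation}

{\bf Step 2: Entries.} Let $X_{ab}=Z_{ab}/r$. The death of $s\notin\{a,b\}$ changes $X_{ab}$ by $-Z_{as}X_{sb}/d_s$. Between deaths,
\begin{equation}\label{eq:X}
\dot X_{ab}=\sum_{s\ne a,b}\frac{Z_{as}X_{sb}}{d_s}-1_{a=b}X_{aa}.
\end{equation}
Take $\Phi=\sum_{a,b}X_{ab}^p$ with $p$ even. The death of $a$ or $b$ removes nonnegative terms, and the last term of \eqref{eq:X} decreases $\Phi$. The other first-order terms cancel. Taylor's formula and Young's inequality bound the drift by
\[
C_p\sum_{a,b}\sum_{s\ne a,b}Z_{as}^2(X_{ab}^p+X_{sb}^p)\le2C_p\max_a\kappa_a\cdot\Phi\le C_p'r\Phi .
\]
Since $p$ is arbitrary, \eqref{eq:super} gives $\sup_{t\le\tau}\max|X_{ab}|\prec\vartheta$.

Similarly, $X_a=(K_tw)_a/r$ has jumps $-Z_{as}X_s/d_s$ for $s\ne a$, and derivative $\sum_{s\ne a}Z_{as}X_s/d_s$. The same argument with $\Phi=\sum_aX_a^p$ gives $\sup_{t\le\tau}\max|X_a|\prec\delta^{-1}\|P_FK_0w\|_\infty$.

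{\bf Step 3: The operator norm.} Take $\Phi=n^2+\Tr Z^p$ with $p$ even. Let $\omega_s=(I+Z)e_s/d_s$ and $d=\diag(d_s)$. Between deaths,
\begin{equation}\label{eq:Zdot}
\dot Z=\sum_s\omega_se_s^TZ+(I+Z)(d^{-1}-I).
\end{equation}
Since $\|d^{-1}-I\|\le r$, the last term contributes at most $C_pr\Phi$ to the drift.

Row $s$ of $(I-\omega_se_s^T)Z$ is zero. The block of this matrix on $S_t\setminus\{s\}$ is the new $Z$ after $s$ dies. So the new trace is $\Tr((I-\omega_se_s^T)Z)^p$. Expand this power. The terms with one factor $\omega_se_s^T$, summed over $s$, cancel the contribution of the first term of \eqref{eq:Zdot}. A term with $j\ge2$ such factors equals
\[
\pm\prod_{i=1}^je_s^TZ^{a_i}\omega_s
=\pm d_s^{-j}\prod_{i=1}^j\big((Z^{a_i})_{ss}+(Z^{a_i+1})_{ss}\big),
\qquad a_i\ge1,\quad\sum_ia_i=p .
\]
Multiply out, and put $\nu_b=(|Z|^b)_{ss}$. A factor with exponent $1$ has modulus at most $r$. For $b,b'\ge2$, log-convexity of moments gives
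\[
\nu_b\nu_{b'}\le\nu_2\,\nu_{b+b'-2}\le Cr\,\nu_{b+b'-2}.
\]
Merging all factors with exponent at least $2$ in this way leaves one exponent, which is at most $p-j+2\le p$. Since $j\ge2$, we gain at least one factor $r$. So each product is at most $C_pr(1+\nu_p)$ in modulus. Summing over $s$ shows that the drift of $\Phi$ is at most $C_pr\Phi$. By \eqref{eq:super}, $\sup_{t\le\tau}\|Z\|\prec1$.

{\bf Step 4: Row norms.} Fix $a$, and follow $\kappa_a$ until $\tau$ or the death of $a$. The death of $s\ne a$ changes $\kappa_a$ by
\[
I_s=-Z_{as}^2-\frac{2Z_{as}}{d_s}\sum_{b\ne a,s}Z_{ab}Z_{bs}
+\frac{Z_{as}^2}{d_s^2}\sum_{b\ne a,s}Z_{sb}^2 .
\]
By \eqref{eq:X}, the derivative of $\kappa_a$ is $2\kappa_a$ minus the sum over $s$ of the middle terms. With $h=\max_a\kappa_a/r$, the drift of $\kappa_a/r$ is therefore
\[
\frac1r\sum_{s\ne a}\frac{Z_{as}^2}{d_s^2}\sum_{b\ne a,s}Z_{sb}^2\le(1+Cn^{-1/5})\,rh^2 .
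\]

Let $Z_o$ be the off-diagonal part of $Z$. The sum in the middle term of $I_s$ is $(Z_o^2)_{as}$. It is $O(r)$ by Cauchy--Schwarz, and $\sum_s(Z_o^2)_{as}^2\le4\|Z\|^2\kappa_a$. So \eqref{eq:stop} gives
\[
|I_s/r|\le Cn^{-1/5},\qquad\sum_s(I_s/r)^2\le Cn^{-1/5}r .
\]
Thus the martingale part of $\kappa_a/r$ has jumps and total predictable variation $O(n^{-1/5})$. By Bernstein's inequality for martingales \cite{vdg}, it stays below $n^{-1/20}$ w.o.p. Consequently
\[
h(t)\le h_1+\int_0^trh^2\,dt'\quad(t\le\tau),\qquad h_1=h_0+o(1).
\]
Comparison with the equation $dh/dr=h^2$ yields
\[
h\le\frac{h_1}{1-(1-\delta)h_1}\le\frac{2(h_0+1)}{\eta}.
\]

{\bf Step 5: Conclusion.} By Steps 2--4, w.o.p.\ all of \eqref{eq:stop} still holds at time $\tau$. Hence $\tau=t_1$, where $r=1$, and the bounds on $\tilde K$ follow. Finally $\beta=\int_0^{t_1}dt/(mr)$, so
\[
E_{ss}:=\beta-\beta_s(t_1)=\int_0^{t_1}\frac{X_{ss}}{md_s}\,dt\prec\frac{\vartheta}{m}.\qedhere
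\]
\end{proof}

\subsection{The Resolvent of the Alignment Matrix}\label{sec:res}
Fix a small $\eta>0$, on which constants may now depend. Call $x$ \emph{admissible} if
\[
x\le(1-\eta)x_*\qquad\text{and}\qquad\eta\le x/\delta\le n^{1/4-\eta}.
\]
For admissible $x$, define
\[
m_0=\sum_{\ell\le\ell_0}\gamma_\ell x^{\ell+1},\quad m=\frac{m_0}\delta,\quad
\beta=\frac{1-\delta}{m_0},\quad z=\frac1x-\beta,\quad\theta=\frac m{\sqrt n}.
\]
Choose $\Lambda>2$ with $\Lambda^2(1-\eta)<4$, so that all series below converge geometrically. By \eqref{eq:moments}, $m_0=xg(x)+o(x^3)$. Since $x\le C\sqrt\delta$,
\begin{equation}\label{eq:scales}
m\asymp x/\delta,\qquad m^2\delta\le C,\qquad mx\le C,\qquad m\theta\le Cn^{-2\eta},\qquad z=\zeta(x)+o(1/m)=O(1).
\end{equation}

\begin{lemma}\label{lem:res}
The following hold w.o.p., simultaneously for all admissible $x$. The matrix $N=zI+\beta uu^T-A$ is positive definite. Put $K=N^{-1}$ and $y=K\one_T/m_0$, and let $\bar y=u^TKu/m_0$ be the average of $y$ over $T$. Then $K_{ss}=(1+o(1))m$ for $s\in S$, and
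\begin{gather}
\bar y=g_\rho(x)/g(x)+o(1),\qquad1-\beta u^TKu=\delta\,(1-\Gamma(x)+o(1)),\label{eq:scalar}\\
\|y-\bar y\one_T\|_\infty\prec m\theta .\label{eq:entry}
\end{gather}
\end{lemma}

\begin{proof}
We prove the claims for fixed $x$, together with $\|K\|\prec m$. Given that bound, all quantities are locally Lipschitz in $x$ with polynomial constants. A union bound over a grid of polynomial size then gives uniformity in $x$.

{\bf Step 1: The unrestricted resolvent.} Let $\hat K=(x^{-1}I-L)^{-1}=\sum_\ell x^{\ell+1}L^\ell$. W.o.p.\ $\|\hat K-m_0I\|\le Cx^2$, and the terms with $\ell>\ell_0$ are negligible. Apply Lemma \ref{lem:words} to the terms with $1\le\ell\le\ell_0$. For all $a,b$ and all $s\in F$, this gives
\begin{equation}\label{eq:K2}
|\hat K_{ab}-m_01_{a=b}|+\|\Pi(\hat K-m_0I)P_T\|+\|P_T\hat Ke_s\|+|(\hat K\one_T)_s|\prec x^2n^{-1/2}.
\end{equation}
For the third term with $s=(i,j)$, note that $(H_1^\ell)_{ti}(H_2^\ell)_{tj}$ has two off-diagonal factors if $t\ne i,j$, and one otherwise. For the fourth, use $\mat(L^\ell\one_T)=H_1^\ell H_2^\ell$.

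Next,
\[
\sum_{b\ne a}\hat K_{ab}^2=\sum_{\ell,\ell'\ge1}x^{\ell+\ell'+2}\big((L^{\ell+\ell'})_{aa}-(L^\ell)_{aa}(L^{\ell'})_{aa}\big),
\]
and $u^TL^\ell u=\tr H_1^\ell H_2^\ell$. Lemma \ref{lem:words}, \eqref{eq:moments} and dominated convergence give, w.o.p.,
\begin{equation}\label{eq:K3}
\sum_{b\ne a}\hat K_{ab}^2=m_0^2(\chi(x)+o(\delta)),\qquad
u^T\hat Ku-m_0=x(g_\rho(x)-g(x))+o(x\delta).
\end{equation}
In the second formula, the error from $\ell=1$ is $\prec x^2n^{-1/2}$ and the error from $\ell\ge2$ is $o(x^3)$.

{\bf Step 2: The initial matrix.} Let $M=x^{-1}I-L-\beta\Pi$. This choice gives $M[\cR]-\beta P_S=N$. By \eqref{eq:K2}, $\|\beta\Pi\hat K\Pi-(1-\delta)\Pi\|\prec\delta\theta$. Hence, w.o.p., $M$ is positive definite and
\[
K_0=M^{-1}=\hat K+\hat KQ\hat K,\qquad
Q=\beta\Pi(I-\beta\Pi\hat K\Pi)^{-1}\Pi,\qquad\|Q\|\le\frac{2\beta}\delta\le\frac{Cm}{x^2}.
\]
In particular $\|K_0\|\le Cm$.

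We have $\|\hat K[F,T]\|\le Cx^2$. With \eqref{eq:K2}, this shows that $(\hat KQ\hat K)[F]/m_0$ has norm $O(mx)=O(1)$, entries $\prec mx/n$, and row norms $\prec x\theta\le C\sqrt\delta\,\theta$. In the notation of Lemma \ref{lem:flow}, we therefore have
\[
\|Z^0\|\le C,\qquad\vartheta\prec\theta,\qquad h_0\le\chi(x)/\delta+o(1).
\]
By \eqref{eq:margin}, that lemma applies conditionally on the graphs, w.o.p. The same formula for $K_0$ gives $\|P_FK_0e_a\|_\infty\prec x\theta$ for $a\in T$.

{\bf Step 3: The restricted resolvent.} Given the graphs, $L[T,S]L[S,T]$ is a sum of independent positive semidefinite matrices of norm $O(1/n)$. Its mean has norm at most $\delta\|L\|^2$. Since $\delta\ge\epsilon/n$, the matrix Chernoff bound \cite{tropp} gives $\|L[T,S]\|\prec\sqrt\delta$. Thus $\|U\|\prec1$ in \eqref{eq:schur}, and $\|\tilde K\|\prec m$.

Also $\|E\|\prec n^{-1/2}$. So $N=\tilde K^{-1}-E$ is positive definite w.o.p., and $\|K-\tilde K\|\prec m\theta$. Lemma \ref{lem:flow}, with $w=e_a$ in \eqref{eq:vec} for $a\in T$, now gives
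\begin{equation}\label{eq:Kent}
\|K\|\prec m,\qquad|K_{as}-m1_{a=s}|\prec m\theta\quad(a\in\cR,\ s\in S).
\end{equation}
To take expectations, we redefine $K=0$ whenever the smallest eigenvalue of $N$ is below $1/n$. We do the same for the modified matrices below. This changes nothing w.o.p.\ and makes $y$ polynomially bounded.

Let $\hat y=\hat K\one_T/m_0$ and $w=\one_T-\beta\Pi\hat K\one_T$. Then $K_0w=m_0\hat y$, and \eqref{eq:K2} gives $\|\one_T-w\|\prec x$. Write
\[
y=y'+y'',\qquad y'=\tilde Kw/m_0 .
\]
By \eqref{eq:vec} and \eqref{eq:K2}, $\|P_Sy'\|_\infty\prec\theta$. Since $|S|\prec\delta n^2$, it follows that $\|P_Sy'\|\prec\sqrt n$. W.o.p.\ $y''=K(\one_T-w)/m_0+KEy'$. Hence
\begin{equation}\label{eq:split}
\|P_Sy'\|_\infty\prec\theta,\qquad\|y''\|\prec m .
\end{equation}
Let $\EE'$ denote expectation given the graphs. Since $\EE'y'=\hat y$, we obtain $\|\EE'y-\hat y\|\prec m$.

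{\bf Step 4: Averaging over the candidates.} Removing $s\in S$ decreases $y$ by $y_s\varphi_s$, where $\varphi_s=Ke_s/K_{ss}$. By \eqref{eq:Kent},
\begin{equation}\label{eq:frame}
\sup_{\|\psi\|=1}\sum_{s\in S}\langle\psi,\varphi_s\rangle^2\prec1 .
\end{equation}
We apply Lemma \ref{lem:es} to the indicators of $s\in S$, comparing each quantity with its value after $s$ is removed. Since $\|P_Sy\|_\infty\prec m$, every vector $\psi$ determined by the graphs satisfies
\begin{equation}\label{eq:iso}
\langle\psi,y-\hat y\rangle\prec m\|\psi\| .
\end{equation}
Taking $\psi=\one_T$ and using \eqref{eq:K3} gives the first formula in \eqref{eq:scalar}.

Now take $\psi=(zI-L)\one_T$, which has norm $O(\sqrt n)$. Direct calculation gives
\[
\frac{m_0}n\langle\psi,y\rangle=1-\beta u^TKu,\qquad
\frac{m_0}n\langle\psi,\hat y\rangle=1-\beta u^T\hat Ku .
\]
By \eqref{eq:iso}, the difference is $\prec\delta m\theta$. By \eqref{eq:K3}, the second quantity is $\delta(1-\Gamma(x)+o(1))$. This proves \eqref{eq:scalar}.

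We also need the operator norm of $Y=\mat(y)$. Let $R_s=\mat(\varphi_s)$. In \eqref{eq:frame}, take $\psi=\xi\otimes e_j$ for a unit vector $\xi$ and sum over $j$. This gives $\|\sum_sR_sR_s^T\|\prec n$. Also $\|R_s\|_F\prec1$. So by \eqref{eq:split},
\[
\Big\|\sum_sy_s^2R_sR_s^T\Big\|\prec\theta^2n+\|y''\|^2\prec m^2,
\]
and the same holds for $R_s^TR_s$. Lemma \ref{lem:es} gives $\|Y-\EE'Y\|\prec m$. The matrix $\mat(\hat y)=m_0^{-1}\sum_\ell x^{\ell+1}H_1^\ell H_2^\ell$ has norm $O(1)$. Therefore
\begin{equation}\label{eq:Yop}
\|Y\|\prec m .
\end{equation}

{\bf Step 5: Single entries.} Fix a mapping $a$. If $a\in F$, condition on $a\in S$; this event has probability $\delta\ge\epsilon/n$, so all estimates persist. We apply Lemma \ref{lem:es} to $y_a$, now with respect to both the candidates and the edges.

By \eqref{eq:Kent}, \eqref{eq:split} and \eqref{eq:frame}, the candidates contribute to the variance proxy
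\[
\sum_{s\in S\setminus\{a\}}y_s^2\,\varphi_s(a)^2\prec\theta^2+\theta^2\|y''\|^2\prec m^2\theta^2 .
\]

For a node pair $f$, let $\Delta=A-A^f$. Each node belongs to $\prec\delta n$ candidates, and $S$ is independent of the graphs. A fixed $q\times q$ principal submatrix of $H_\alpha$ has norm $\prec\sqrt{q/n}$, by Hoeffding's inequality and a net. So \eqref{eq:dL} gives $\|\Delta\|\prec\sqrt{\delta/n}$. Hence $\|K^f\|\prec m$, and
\[
y_a-y_a^f=\langle Ke_a,\Delta y\rangle-\langle\Delta Ke_a,K^f\Delta y\rangle .
\]
Let $X=\mat(Ke_a)$, so that $\|X\|_F\prec m$. Note that $\|P_{J_f}y\|\le2\|Y\|\prec m$. We bound the sum over $f$ of the square of each part.
\begin{itemize}
\item[-] The part $\Delta_1\otimes H_2$ of the first term is $\Tr(\Delta_1YH_2X^T)$. By \eqref{eq:Yop} it contributes at most $Cn^{-1}\|YH_2X^T\|_F^2\prec m^4/n$. The part $H_1\otimes\Delta_2$ is symmetric to this one.
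\item[-] By \eqref{eq:J}, the part $\Delta_1\otimes\Delta_2$ contributes $\prec n^{-2}\cdot nm^2\cdot m^2=m^4/n$.
\item[-] By \eqref{eq:J} and \eqref{eq:scales}, the second term contributes $\prec(\delta/n)^2\cdot nm^2\cdot m^2\cdot m^2\le Cm^2/n$.
\end{itemize}
So the variance proxy is $\prec m^2\theta^2$, and $y_a$ differs from its mean by $\prec m\theta$.

The model is invariant under relabeling nodes. Hence the means for $a\in T$ are all equal, which gives $y_a-\bar y\prec m\theta$. For $a\in F$, the same invariance and \eqref{eq:split} give
\[
\EE[y_a^2\mid a\in S]=\frac{\EE\|P_Sy\|^2}{\delta|F|}\prec\theta^2+\frac{m^2}{\delta n^2}\le C\theta^2 .
\]
This proves \eqref{eq:entry}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}
{\bf Part (i).} The assumption gives $1-\delta\ge g(x_*)/g_\rho(x_*)\ge1/2$. Choose $x_1<x_2<x_*$ with $\Gamma(x_1)=1/2$ and $\Gamma(x_2)=1+\epsilon/2$. By \eqref{eq:phi}, $x_1\asymp x_2\asymp\delta/\rho$, and $x_2\le(1-\eta)x_*$ for some $\eta=\eta(\epsilon)$. After decreasing $\eta$, every $x\in[x_1,x_2]$ is admissible, with $m\asymp1/\rho$.

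We work on the event of Lemma \ref{lem:res}. The continuous function $1-\beta u^TKu$ changes sign on $[x_1,x_2]$, so it vanishes at some $x_0$. At that point
\[
(zI-A)y=(1-\beta u^TKu)\one_T/m_0=0 .
\]
The matrix $zI-A$ is a rank-one perturbation of a positive definite matrix, so it has at most one nonpositive eigenvalue. Thus $\lambda=z(x_0)$ is the largest eigenvalue of $A$, it is simple, and $v$ is proportional to $y$.

We have $\bar y\ge1-o(1)$ and $m\theta\le Cn^{-2\epsilon}$. So \eqref{eq:entry} gives $\|v/\bar v-\one_T\|_\infty\le n^{-\epsilon}$, and our sign convention gives $\bar v>0$. A matching other than $T$ omits at least one true mapping, and it contains at most as many false mappings as it omits true ones. Hence $T$ is the unique optimum in Step 2.

For the overlap, let $A'$ be the compression of $A$ to $u^\perp$, and let $b=(I-uu^T)Au$. The function
\[
\Theta(t)=t-u^TAu-b^T(tI-A')^{-1}b
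\]
is concave for $t>\lambda_{\max}(A')$. This range contains $z(x)$ for every admissible $x$, because $N$ is positive definite. Block inversion and \eqref{eq:scalar} give
\[
\Theta(z(x))=\frac1{u^TKu}-\beta=\frac{1-\Gamma(x)+o(1)}{m\bar y},\qquad
\Theta(\lambda)=0,\qquad\Theta'(\lambda)=\langle v,u\rangle^{-2}.
\]
Since $\Gamma(x_0)=1+o(1)$, \eqref{eq:phi} implies $x_0\le(1-c)x_2$. By \eqref{eq:chi} and \eqref{eq:margin}, $\zeta'(x)\le-\eta\delta/x^2$ on $[x_0,x_2]$. Hence $\lambda-z(x_2)\ge c'\rho$, while $|\Theta(z(x_2))|\le C\rho$. Concavity gives $\Theta'(\lambda)\le C/c'$, as required.

\medskip
{\bf Part (ii).} By \eqref{eq:phi}, $\Gamma_*\le1$ implies $\delta\ge c\rho^2$. There is also $\eta_0>0$ such that $\Gamma\le1-\epsilon/2$ on $[(1-\eta_0)x_*,x_*]$. For every small fixed $\eta$, all $x\in[(1-\eta_0)x_*,(1-\eta)x_*]$ are admissible, with $m\asymp\delta^{-1/2}$.

For these $x$, Lemma \ref{lem:res} gives $\beta u^TKu<1$ w.o.p. So $zI-A$ is positive definite, and
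\[
(zI-A)^{-1}=K+\frac{\beta Kuu^TK}{1-\beta u^TKu}.
\]
Using Lemma \ref{lem:res} again, we obtain for $s\in S$
\begin{equation}\label{eq:sub}
u^T(zI-A)^{-1}u\le\frac{C_0}{\epsilon\sqrt\delta},\qquad
(zI-A)^{-1}_{ss}=(1+o(1))\frac{xg(x)}\delta,
\end{equation}
where $C_0$ does not depend on $\eta$.

Take $x=(1-\eta)x_*$. By \eqref{eq:chi}, $|\zeta'|\le\delta/x^2$ on $(0,x_*]$. So
\[
\lambda<z\le\zeta(x_*)+C_1\eta\sqrt\delta,\qquad
\langle v,u\rangle^2\le\frac{C_0(z-\lambda)}{\epsilon\sqrt\delta},
\]
with $C_1$ independent of $\eta$. Since $\eta$ is arbitrary, it remains to prove that, for each $c>0$, we have $\lambda>\zeta(x_*)-c\sqrt\delta$ with probability tending to one.

Suppose not. Along a subsequence, choose realizations with $\lambda\le\zeta(x_*)-c\sqrt\delta$ on which \eqref{eq:sub} holds with $\eta=\eta_n\to0$ slowly. Pass to a further subsequence on which $\delta$ converges, and on which the spectral measure of $A/\sqrt\delta$ at some $e_s$, $s\in S$, converges vaguely to a measure $\mu$. The function $\mathcal G(t)=\int(t-t')^{-1}d\mu(t')$ is analytic and nonincreasing near $\lim\zeta(x_*)/\sqrt\delta$.

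If $\delta\to0$, put $x=\xi\sqrt\delta$ in \eqref{eq:sub}. This gives $\mathcal G(\xi+1/\xi)=\xi$ for $\xi$ slightly below $1$. Differentiating and letting $\xi\uparrow1$ gives $0=1$.

If $\delta$ has a positive limit, denote it again by $\delta$ and undo the scaling. Then $\delta\,\mathcal G(\zeta(x))=xg(x)$ for $x$ slightly below $x_*$. Differentiating shows that $\zeta'(x_*)\ne0$, so $x_*=1/4$. By \eqref{eq:defs},
\[
\frac1x=\Omega(\zeta(x)),\qquad\Omega(t)=t+\frac{1-\delta}{\delta\,\mathcal G(t)}.
\]
Near $\zeta(1/4)$, the function $\Omega$ is analytic and $\Omega'\ge1$. So $xg(x)=\delta\,\mathcal G(\Omega^{-1}(1/x))$ extends analytically across $x=1/4$. But $g$ has nonnegative coefficients and radius of convergence $1/4$, so this contradicts Pringsheim's theorem. \qed

\subsection{Proof of Proposition \ref{prop:pos}}\label{sec:pos}
Let $d=k+\log n$. With probability $1-o(1)$, every node belongs to $O(d)$ candidates. Condition on such a set $\cR$.

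Let $\mu_0$ be the mean score when the two edge indicators are independent. The mean score of two distinct true mappings is $\mu_0+\mu_1$, where
\[
\mu_1=(s_1+s_2-2s_3)\operatorname{Cov}(G_1(1,2),G_2(1,2))>0 .
\]
Let $\bar A=\mu_0\one\one^T+\mu_1\one_T\one_T^T$. Row $(i,j)$ of $\EE A^+$ agrees with that of $\bar A$ except in $O(d)$ entries. The exceptions are candidates that share a coordinate with $(i,j)$, and possibly $(j,i)$. The Perron vector of $\bar A$ is $w=\one+t\one_T$, where $t>0$ solves $t=\mu_1(1+t)/(\mu_0(k+t))$. Thus $\mu_1/(\mu_0k)\le t\le\mu_1/\mu_0$.

Each entry of $A^+w$ depends on at most $2n$ independent pairs of edge indicators, and each pair changes it by $O(d)$. By the bounded differences inequality and a union bound, with probability $1-o(1)$,
\[
\|A^+w-\bar Aw\|_\infty\le Cd\sqrt{n\log n}.
\]
The entries of $\bar Aw$ are of order $kn$. So, in Hilbert's metric $d_H(y,y')=\max_{a,b}\log\frac{y_ay'_b}{y_by'_a}$,
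\[
d_H(A^+w,w)\le C\frac dk\sqrt{\frac{\log n}n}.
\]

By Birkhoff's theorem \cite{birk}, a matrix with entries in $[s_3,s_1]$ contracts $d_H$ by the factor $(s_1-s_3)/(s_1+s_3)<1$. Therefore $d_H(v^+,w)\le C'(d/k)\sqrt{\log n/n}$. For small $c$ and large $n$, this is less than $\log(1+t)$. Hence $v^+_a>v^+_b$ for all $a\in T$ and $b\in S$. \qed

\end{document}
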